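# When the logarithm can be removed: sharp FEM error estimates for sparse elliptic control problems with finitely many controls and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear finite element approximation of a sparse elliptic optimal control problem with finitely many controls and finitely many interior pointwise state constraints. The domain is a convex polygon and the data are Hölder regular. Under a Slater condition, Merino and Nenjer proved a control error of order $h^2|\log h|$ for quasi-uniform meshes and strictly convex costs. We improve this estimate for the same discretization and under the same Slater condition. On uniform refinements of any coarse mesh the order is $h^2$, unless a constraint point is a coarse vertex at which an explicit matrix is nonzero; in that case the logarithm occurs for suitable data. The order is also $h^2$ on shape-regular meshes that are mildly graded towards the constraint points. On every shape-regular sequence of meshes with geometrically decreasing size, the order is $h^2\log|\log h|$ for almost all constraint points, and this is sharp. The estimates hold for the Hausdorff distance between the solution sets, need no uniqueness, and are uniform as the Tikhonov parameter tends to zero. With modified discrete constraints, the order $h^2$ holds on all shape-regular meshes, even without a Slater point.

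**Key words.** Optimal control, sparsity, pointwise state constraints, finite element method, sharp error estimates.

**AMS subject classifications.** 49M25, 65N15, 65N30, 90C31.

## 1. Introduction

A 1-norm in the cost of a control problem selects a few actuators out of many; see [23] for the model and [4] for its finite element analysis when the controls are functions. When the actuators are fixed and only their intensities are optimized, the control is a vector and needs no discretization. If the state is also bounded at finitely many points, the accuracy of the computed control depends on the finite element error at those points.

Merino, Tröltzsch and Vexler [19] obtained the order $h^2|\log h|$ for semilinear problems of this type without sparsity. They assumed linear independence of the active gradients and a strong second-order condition. Merino and Nenjer [18, Theorems 3.3 and 6.6] proved the same order for the sparse linear-quadratic problem. They assumed a Slater point, quasi-uniform meshes, and either a positive Tikhonov parameter $\alpha$ or linearly independent states. We know of no better estimate for this problem. The experiments in [18] show the order two, with no visible logarithm.

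The logarithm comes from the maximum norm estimate for linear elements, where it cannot be omitted in general [13, 1, 16]. For smooth solutions on piecewise uniform meshes, the expansions of Blum, Lin and Rannacher [3] locate it at the vertices of the coarse mesh. Eriksson [9] used refinement towards a point to improve the accuracy at that point. On quasi-uniform meshes, logarithm-free $L^p$ estimates for $p<\infty$ go back to Rannacher and Scott [20].

Our main result, Theorem 3.3, keeps the discrete problem and the Slater condition of [18] and drops quasi-uniformity and strict convexity. It gives the following orders for the control error.

| Shape-regular meshes | Constraint points | Order |
|---|---|---|
| arbitrary | arbitrary | $h^2\lvert\log h\rvert$ |
| arbitrary, with geometrically decreasing $h$ | outside a null set | $h^2\log\lvert\log h\rvert$ |
| uniform refinements of a coarse mesh | where the matrix (3.3) vanishes, which excludes only finitely many points | $h^2$ |
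| graded as in (3.5) | arbitrary | $h^2$ |

Each of the three orders is attained, and the condition in the third row is necessary if the order $h^2$ is to hold for all data.

The proof has two parts. First, we show that the discrete solution set is exactly the solution set of a continuous problem with a perturbed target and perturbed bounds. This set depends Lipschitz continuously on the perturbation, uniformly in $\alpha$. Stability results of this kind originate in Robinson's work on polyhedral multifunctions [21]; see [17] for 1-norm problems.

Second, we estimate the state error at a point by a Campanato iteration. Dolzmann [8] and Diening, Rolfes and Salgado [7] used such iterations for the gradient of the Ritz projection on quasi-uniform meshes. Here the iteration is applied to the error itself. It is combined with the superapproximation technique of [6] and, below the scale $h$, with Widman's hole filling [24].

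Section 2 introduces the problem. Section 3 describes the discretization and states the main theorem. Section 4 contains the stability analysis and Section 5 the error estimates. Section 6 treats problems without a Slater point, and Section 7 proves sharpness by analytic examples.

## 2. The sparse control problem and its optimality conditions

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon and let $0<\gamma<1$. We consider
$$Ay=-\operatorname{div}(\mathbf a\nabla y)+a_0y,$$
where $\mathbf a\in C^{1,\gamma}(\bar\Omega)^{2\times2}$ is symmetric and uniformly positive definite, and $0\le a_0\in C^{0,\gamma}(\bar\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, $\|\cdot\|_D$ for the norm of $L^2(D)$, and $|\cdot|$ for the Euclidean norm.

The data are $e_1,\dots,e_M\in C^{0,\gamma}(\bar\Omega)$, $y_d\in L^2(\Omega)$, $x_1,\dots,x_\ell\in\Omega$ and $b\in\mathbb R^\ell$. Let $y_i\in H_0^1(\Omega)$ solve $Ay_i=e_i$. By [11, 10], $y_i\in H^2(\Omega)\cap C^{2,\gamma}_{\rm loc}(\Omega)$. For $u\in\mathbb R^M$ put
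$$Su=\sum_{i=1}^Mu_iy_i,\qquad Zu=\big((Su)(x_j)\big)_{j=1}^\ell,\qquad \psi(u)=\frac\alpha2|u|^2+\beta\|u\|_1 .$$
With $\mathcal U_{ad}=\{u:u_a\le u\le u_b\}$, the control problem is
$$(\mathbf P)\qquad \min\ f(u)=\tfrac12\|Su-y_d\|^2+\psi(u)\quad\text{subject to}\quad u\in\mathcal U_{ad},\ Zu\le b .$$
The parameters $\alpha$ and $\beta$ range over a fixed bounded interval $[0,\varrho]$. The constants in our upper bounds are independent of $h$, $\alpha$ and $\beta$.

*Hypothesis 2.1.* We have $u_a<0<u_b$, and $(\mathbf P)$ has a feasible point.

*Hypothesis 2.2 (Slater condition).* Some $u^\circ\in\mathcal U_{ad}$ satisfies $Zu^\circ<b$ componentwise.

Hypothesis 2.1 is assumed throughout. The solution set $\bar U$ of $(\mathbf P)$ is then nonempty, convex and compact. For $\alpha=0$ it may contain more than one point.

All constraints are affine, so the Kuhn–Tucker theorem [22, Section 28] applies without a constraint qualification. It gives the following statement, for arbitrary linear maps $S,Z$ and arbitrary $y_d,b$.

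**Proposition 2.3.** *A feasible $\bar u$ is optimal if and only if there is $\nu\in\mathbb R^\ell$, $\nu\ge0$, such that $\nu\cdot(Z\bar u-b)=0$ and*
$$(S\bar u-y_d,S(u-\bar u))+\nu\cdot Z(u-\bar u)+\psi(u)-\psi(\bar u)\ge0\qquad\forall u\in\mathcal U_{ad}. \tag{2.1}$$

We also use Hoffman's bound [14]. If $\mathcal F(d)=\{u\in\mathcal U_{ad}:Zu\le d\}$ is nonempty, then
$$\operatorname{dist}(u,\mathcal F(d))\le C|(Zu-d)^+|\qquad\forall u\in\mathcal U_{ad}, \tag{2.2}$$
with $C$ independent of $d$.

## 3. Finite element approximation

### 3.1. The discrete state equation

Let $(\mathcal T_h)$ be a family of conforming triangulations of $\bar\Omega$, with $h_T=\operatorname{diam}T$ and $h=\max_Th_T$. We assume only shape regularity.

*Hypothesis 3.1.* There is $\sigma>0$ such that every triangle $T$ of every mesh contains a disc of diameter $h_T/\sigma$.

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. We denote by $I_h$ the nodal interpolation and by $\phi_p$ the hat function of a node $p$. The discrete states $y_i^h\in Y_h$ solve
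$$(\mathbf a\nabla y_i^h,\nabla\phi_h)+(a_0y_i^h,\phi_h)=(e_i,\phi_h)\qquad\forall\phi_h\in Y_h. \tag{3.1}$$
The Aubin–Nitsche argument [5] gives
$$\|y_i-y_i^h\|\le Ch^2. \tag{3.2}$$
The mesh size near a point is measured by
$$H(x,r)=\max\{h_T:T\cap B_r(x)\ne\emptyset\}\le h .$$

*Definition 3.2.* The $n$-th *uniform refinement* of a fixed coarse triangulation divides each triangle into $n^2$ congruent triangles by lines parallel to its sides. The *defect* at an interior vertex $p$ of the coarse triangulation is the symmetric matrix
$$\mathcal D(p)=-\frac12\sum_{p'}\big(\mathbf a(p)\nabla\phi_{p'},\nabla\phi_p\big)\,(p'-p)(p'-p)^\top-\mathbf a(p)\int_\Omega\phi_p\,dx, \tag{3.3}$$
where the nodes $p'$ and the hat functions are those of the coarse triangulation. At all other points of $\Omega$ we set $\mathcal D=0$.

### 3.2. The discrete control problem

Define $S^h$, $Z^h$ and $f^h$ by replacing $y_i$ with $y_i^h$. The discrete problem of [18] is
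$$(\mathbf P^h)\qquad\min\ f^h(u)\quad\text{subject to}\quad u\in\mathcal U_{ad},\ Z^hu\le b .$$
Let $\bar U^h$ be its solution set and let $d_H$ denote the Hausdorff distance. When the solutions are unique, $d_H(\bar U,\bar U^h)=|\bar u-\bar u^h|$.

**Theorem 3.3.** *Assume Hypotheses 2.1, 2.2 and 3.1. For sufficiently small $h$ the set $\bar U^h$ is nonempty, and the following estimates hold uniformly in $\alpha,\beta\in[0,\varrho]$.*

*(i) On every such family of meshes,*
$$d_H(\bar U,\bar U^h)\le C\Big(h^2+\max_j\int_h^1H(x_j,r)^2\,\frac{dr}r\Big). \tag{3.4}$$
*The right-hand side is always $O(h^2|\log h|)$. It is $O(h^2)$ if, for a function $\omega$ independent of $h$,*
$$H(x_j,r)\le h\,\omega(r)\quad(h\le r\le1,\ 1\le j\le\ell),\qquad\int_0^1\omega(r)^2\,\frac{dr}r<\infty. \tag{3.5}$$

*(ii) If the meshes are uniform refinements of a coarse triangulation and $\mathcal D(x_j)=0$ for all $j$, then*
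$$d_H(\bar U,\bar U^h)\le Ch^2. \tag{3.6}$$
*In particular, (3.6) holds if no $x_j$ is a coarse vertex.*

*(iii) Let the meshes form a sequence with $h_k\le C_02^{-c_0k}$ for some $C_0,c_0>0$. There is a null set in $\Omega$, depending only on $A$, the $e_i$ and the meshes, such that for $x_1,\dots,x_\ell$ outside it and all sufficiently large $k$,*
$$d_H(\bar U,\bar U^{h_k})\le Ch_k^2\log|\log h_k|. \tag{3.7}$$

The usual three-directional mesh of a square is the uniform refinement of two triangles. On this mesh (ii) applies to every choice of constraint points.

Condition (3.5) does not change the order of the number of unknowns. Take $\omega(r)=(\log(2+1/r))^{-s}$ with $s>1/2$, and let $h_T$ be comparable to $h\,\omega(h+\min_j\operatorname{dist}(x_j,T))$. Then (3.5) holds with a multiple of $\omega$. There are $O(h^{-2})$ triangles, because $\omega(|x|)^{-2}$ is locally integrable in $\mathbb R^2$.

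Theorem 3.3 is proved in Section 5.

## 4. Reformulation of the discrete problem as a perturbation of the data

The discretization changes both the Hessian and the constraint matrix. For a degenerate quadratic program, such changes can make the solution set jump. This does not happen here, because $Z$, $S^h$ and $Z^h$ all vanish on
$$\mathcal N=\ker S=\Big\{u:\sum_iu_ie_i=0\Big\}.$$

For $z\in L^2(\Omega)$ and $\mathcal F(d)\neq\emptyset$, let $\Sigma(z,d)$ be the set of minimizers of $\frac12\|Su-z\|^2+\psi(u)$ over $\mathcal F(d)$. Thus $\bar U=\Sigma(y_d,b)$.

**Lemma 4.1.** *There is $C$, independent of $\alpha,\beta\ge0$, such that*
$$d_H(\Sigma(z,d),\Sigma(z',d'))\le C(\|z-z'\|+|d-d'|)$$
*whenever $\mathcal F(d)$ and $\mathcal F(d')$ are nonempty.*

*Proof.* We argue along a segment of data, as in Hager [12]. Put $\Delta=\|z-z'\|+|d-d'|$ and $(z_t,d_t)=(1-t)(z,d)+t(z',d')$ for $t\in[0,1]$. By convexity, $\mathcal F(d_t)\neq\emptyset$. Fix $u^*\in\Sigma(z,d)$ and $\epsilon>0$. Let $u_t$ be the unique minimizer over $\mathcal F(d_t)$ of
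$$\tfrac12\|Su-z_t\|^2+\psi(u)+\tfrac\epsilon2|u-u^*|^2 .$$
Then $u_0=u^*$. By (2.2), $\mathcal F(d_t)$ depends continuously on $t$. Compactness and uniqueness therefore imply that $t\mapsto u_t$ is continuous.

The *pattern* of $u_t$ consists of its sign vector, its active box constraints and its active state constraints. Suppose that $u_s$ and $u_t$ have the same pattern. Let $G$ be the matrix whose rows are the active rows of $Z$ and the unit vectors of those coordinates that are zero or at a bound. Put $W=\ker G$.

For $w\in W$, a small displacement of $u_t$ in either direction $\pm w$ preserves feasibility and signs. Hence
$$(Su_t-z_t,Sw)+\big(\alpha u_t+\epsilon(u_t-u^*)+\beta\operatorname{sign}u_t\big)\cdot w=0 .$$
The same identity holds at $s$. Thus $\delta=u_s-u_t$ satisfies
$$(S\delta-z_s+z_t,Sw)+(\alpha+\epsilon)\,\delta\cdot w=0\qquad\forall w\in W. \tag{4.1}$$

Decompose $\delta=\delta_0+\delta_1+\delta_2$ orthogonally, with
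$$\delta_0\in W^\perp,\qquad\delta_1\in W\cap(W\cap\mathcal N)^\perp,\qquad\delta_2\in W\cap\mathcal N.$$
Since $|G\delta_0|=|G\delta|\le|d_s-d_t|$, we have $|\delta_0|\le C|d_s-d_t|$. The choice $w=\delta_2$ in (4.1) gives $\delta_2=0$. The choice $w=\delta_1$ gives
$$\|S\delta_1\|\le\|z_s-z_t\|+\|S\delta_0\|.$$
As $S$ is injective on $W\cap(W\cap\mathcal N)^\perp$, we obtain
$$|u_s-u_t|\le C\Delta|s-t|. \tag{4.2}$$
There are finitely many possible $G$, so $C$ depends only on $S$ and $Z$.

By continuity, (4.2) holds on the closure of each set of parameters with a common pattern. These finitely many closed sets cover $[0,1]$. Every $t<1$ lies in one of them that also contains larger parameters, and we pass from $t$ to the maximum of that set. Starting at $0$, we reach $1$ in finitely many steps. Adding (4.2) over these steps gives $|u_1-u^*|\le C\Delta$.

As $\epsilon\to0$, every cluster point of $u_1$ lies in $\Sigma(z',d')$. Hence $\operatorname{dist}(u^*,\Sigma(z',d'))\le C\Delta$. Exchanging the two sets of data completes the proof. ∎

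In view of Section 6, we allow a general discrete constraint matrix and a relaxation of the bounds. We write $\mathbf 1=(1,\dots,1)^\top$.

**Proposition 4.2.** *Let $\tilde Z\in\mathbb R^{\ell\times M}$ vanish on $\mathcal N$, and put*
$$\varepsilon=\max_{u\in\mathcal U_{ad}}\big(\|(S-S^h)u\|+|(Z-\tilde Z)u|\big).$$
*Let $\tilde U$ be the set of minimizers of $f^h$ over $\{u\in\mathcal U_{ad}:\tilde Zu\le b+\tau\mathbf 1\}$. Assume one of the following:*

*(a) Hypothesis 2.2 holds, $\tau=0$, and $\varepsilon$ is sufficiently small;*

*(b) $0<\tau\le1$ and $\tau\ge2\varepsilon$.*

*Then $\tilde U\ne\emptyset$ and $d_H(\bar U,\tilde U)\le C(\varepsilon+\tau)$.*

*Proof.* Put $\tilde b=b+\tau\mathbf 1$ and fix $\bar u\in\bar U$. The point $u^\circ$ is feasible in case (a), and $\bar u$ is feasible in case (b). So there is $\tilde u\in\tilde U$, with a multiplier $\nu$ as in Proposition 2.3.

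*Bound for the multiplier.* Convexity and the discrete version of (2.1) give
$$\nu\cdot(\tilde b-\tilde Zv)\le f^h(v)-f^h(\tilde u)\qquad\forall v\in\mathcal U_{ad}. \tag{4.3}$$
In case (a), the choice $v=u^\circ$ yields $|\nu|\le C$.

In case (b), take $v=\bar u$. The left-hand side of (4.3) is then at least $\frac\tau2\|\nu\|_1$. By (2.2), $\tilde u$ is within $C\tau$ of $\mathcal F(b)$, so $f(\bar u)\le f(\tilde u)+C\tau$. Since $|f-f^h|\le C\varepsilon$ on $\mathcal U_{ad}$, the right-hand side of (4.3) is at most $C\tau$. Again $|\nu|\le C$.

*The perturbed data.* The linear functional
$$w\mapsto(S^h\tilde u-y_d,S^hw)-(S\tilde u-y_d,Sw)+\nu\cdot(\tilde Z-Z)w$$
vanishes on $\mathcal N$. Its norm is at most $C\varepsilon$, because $0$ is an interior point of $\mathcal U_{ad}$. It therefore equals $(\xi,Sw)$ for some $\xi$ in the range of $S$ with $\|\xi\|\le C\varepsilon$. Set
$$z=y_d-\xi,\qquad d=\tilde b+(Z-\tilde Z)\tilde u .$$
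Then $Z\tilde u-d=\tilde Z\tilde u-\tilde b$, and for all $w$,
$$(S\tilde u-z,Sw)+\nu\cdot Zw=(S^h\tilde u-y_d,S^hw)+\nu\cdot\tilde Zw .$$
Proposition 2.3 shows that $\tilde u\in\Sigma(z,d)$.

Now let $u\in\Sigma(z,d)$ be arbitrary. Strict convexity of the squared norm gives $Su=S\tilde u$, and hence $\psi(u)=\psi(\tilde u)$. Since $u-\tilde u\in\mathcal N$, we also have $S^hu=S^h\tilde u$ and $\tilde Zu=\tilde Z\tilde u$. Thus $u\in\tilde U$.

We have shown that every $\tilde u\in\tilde U$ lies in a set $\Sigma(z,d)\subset\tilde U$. By Lemma 4.1, this set has Hausdorff distance at most $C(\varepsilon+\tau)$ from $\bar U$, which proves the assertion. ∎

For small $\varepsilon$ we have $\ker S^h=\mathcal N$. The last argument can then be reversed, and $\tilde U=\Sigma(z,d)$.

## 5. Derivation of the error estimates

It remains to estimate $y_i-y_i^h$ at a point. Fix a compact set $K\subset\Omega$. For $x_0\in K$ write $B_r=B_r(x_0)$ and $H(r)=H(x_0,r)$, and put
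$$A_0=-\operatorname{div}(\mathbf a\nabla\,\cdot\,),\qquad L=-\operatorname{div}(\mathbf a(x_0)\nabla\,\cdot\,).$$
Functions in $H_0^1(B_r)$ are extended by zero. For $z\in H_0^2(B_r)$ with $B_r\subset\Omega$ and $r\le1$, the Fourier transform and Poincaré's inequality give
$$\|D^2z\|\le C\|Lz\|,\qquad\|(A_0-L)z\|\le Cr\|D^2z\|,\qquad\|z\|\le Cr^2\|D^2z\|. \tag{5.1}$$
For a linear functional $\Lambda$ we define
$$N_1(r)=\sup_{0\ne\phi\in H_0^1(B_r)}\frac{|\Lambda(\phi)|}{\|\nabla\phi\|},\qquad N_2(r)=\sup_{0\ne z\in H_0^2(B_r)}\frac{|\Lambda(z)|}{\|D^2z\|}.$$
For $w\in Y_h$, let $m(r)$ be its mean over $B_r$, and put $\Phi(r)=r^{-1}\|w-m(r)\|_{B_r}$.

**Lemma 5.1.** *There is $R_0\in(0,1]$, with $2R_0<\operatorname{dist}(K,\partial\Omega)$, for which the following holds. Fix $R\in(0,R_0]$ and $C_1>0$. Let $w\in Y_h$ satisfy $\|w\|\le C_1h^2$ and*
$$(\mathbf a\nabla w,\nabla\phi_h)=\Lambda(\phi_h)\qquad\forall\phi_h\in Y_h\cap H_0^1(B_R). \tag{5.2}$$
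*Suppose that*
$$N_1(r)\le C_1hr\quad(0<r\le R),\qquad H(r)N_1(r)+N_2(r)\le r\mu(r)\quad(h\le r\le R),$$
*where $\mu$ is nondecreasing and $\mu(R)\le C_1h^2$. Then, for small $h$ and uniformly in $x_0\in K$,*
$$\sup_{0<r\le R}\Phi(r)\le Ch^2,\qquad|w(x_0)|\le C\Big(h^2+\int_h^R\mu(r)\,\frac{dr}r\Big). \tag{5.3}$$

*Proof. Step 1: a Caccioppoli inequality.* Let $8h\le r\le R$ and $v=w-m(r)$. Choose a smooth cutoff $0\le\eta\le1$ that equals $1$ on $B_{r/2}$, is supported in $B_{3r/4}$, and satisfies $|D^k\eta|\le Cr^{-k}$ for $k=1,2$. Then $\phi_h=I_h(\eta^2v)$ belongs to $H_0^1(B_r)$. Since $v$ is affine on each triangle $T$,
$$\|\nabla(\eta^2v-\phi_h)\|_T\le Ch_T\|D^2(\eta^2v)\|_T\le C\frac{h_T}r\big(r^{-1}\|v\|_T+\|\eta\nabla v\|_T\big).$$
Put $X=\|\eta\nabla v\|$. It follows that $\|\nabla\phi_h\|\le C(X+\Phi(r))$. Using also the inverse inequality $h_T\|\nabla v\|_T\le C\|v\|_T$, we get
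$$cX^2\le(\mathbf a\nabla v,\nabla(\eta^2v))+C\Phi(r)X\le\Lambda(\phi_h)+C\Phi(r)\big(X+\Phi(r)\big).$$
Young's inequality yields
$$\|\nabla w\|_{B_{r/2}}\le C\big(\Phi(r)+N_1(r)\big). \tag{5.4}$$

*Step 2: harmonic approximation.* By (5.1), $LH_0^2(B_{r/4})$ is closed in $L^2(B_{r/4})$. On $B_{r/4}$ write $v=Lz+v_0$, where $z\in H_0^2(B_{r/4})$ and $v_0$ is orthogonal to this subspace. Then $Lv_0=0$ in the sense of distributions, and $\|v_0\|_{B_{r/4}}\le r\Phi(r)$. As $L$ has constant coefficients,
$$\|\nabla v_0\|_{L^\infty(B_{r/8})}\le Cr^{-1}\Phi(r).$$

The interpolant $I_hz$ vanishes outside $B_{r/2}$, and $\|\nabla(z-I_hz)\|\le CH(r)\|D^2z\|$. By (5.2),
$$\|Lz\|^2=(v,Lz)=(v,(L-A_0)z)+(\mathbf a\nabla w,\nabla(z-I_hz))+\Lambda(I_hz-z)+\Lambda(z).$$
From (5.1), (5.4) and the hypotheses on $N_1,N_2$ we conclude that
$$\|Lz\|\le C\big((r^2+h)\Phi(r)+r\mu(r)\big).$$
For $0<\theta\le1/8$, comparison of $v$ with the constant $v_0(x_0)$ on $B_{\theta r}$ gives
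$$\Phi(\theta r)\le C\theta\,\Phi(r)+C\theta^{-1}\big((r+h/r)\Phi(r)+\mu(r)\big).$$
Here $C$ depends only on $\mathbf a$ and $\sigma$. We first choose $\theta$ small, and then $R_0$ small and $\varkappa\ge8$ large. This gives
$$\Phi(\theta r)\le\tfrac12\Phi(r)+C\mu(r)\qquad(\varkappa h\le r\le R). \tag{5.5}$$

*Step 3: scales above $h$.* Let $r_k=\theta^kR$, and let $J$ be the last index with $r_J\ge\varkappa h$. We have $\Phi(R)+|m(R)|\le Ch^2$. By (5.5) and the monotonicity of $\mu$,
$$\max_{k\le J}\Phi(r_k)\le Ch^2,\qquad\sum_{k\le J}\Phi(r_k)\le C\Big(h^2+\int_h^R\mu(r)\,\frac{dr}r\Big).$$
For $\theta r\le r'\le r$ we have $\Phi(r')+|m(r')-m(r)|\le C\Phi(r)$. Put $r_*=r_J/2$, so that $4h\le r_*\le Ch$. The first bound in (5.3) follows for $r\ge r_*$, and the second follows with $m(r_*)$ in place of $w(x_0)$.

Let $F(r)=\|\nabla w\|_{B_r}^2$. By (5.4), $F(r_*)\le Ch^4$. Poincaré's inequality gives $\Phi(r)\le CF(r)^{1/2}$, so the first bound in (5.3) also holds for $r\le r_*$. It remains to prove that $|w(x_0)-m(r_*)|\le Ch^2$.

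*Step 4: scales below $h$.* Let $T_0$ be a triangle containing $x_0$, and put $\rho=h_{T_0}$. By shape regularity, a triangle $T$ that touches $T_0$ has $h_T\le C\rho$, and any other triangle has $h_T\le C\operatorname{dist}(x_0,T)$. Hence there is a constant $\lambda\ge2$ such that, for $r\ge\rho$, every triangle meeting $B_r$ lies in $B_{\lambda r}$.

Put $\Theta=2\lambda^2$ and let $\rho\le r\le r_*/\Theta$. Let $\bar w$ be the mean of $w$ over the annulus $V=B_{\Theta r}\setminus B_r$. Take a cutoff $\eta$ that equals $1$ on $B_{\lambda r}$, vanishes outside $B_{2\lambda r}$, and satisfies $|\nabla\eta|\le C/r$. Set $\phi_h=I_h(\eta(w-\bar w))\in H_0^1(B_{\Theta r})$.

On every triangle meeting $B_r$ we have $\phi_h=w-\bar w$. Any other triangle $T$ on which $\phi_h$ does not vanish lies in $V$, and there
$$\|\nabla\phi_h\|_T\le C\big(\|\nabla w\|_T+r^{-1}\|w-\bar w\|_T\big).$$
This follows from the $W^{1,\infty}$ stability of $I_h$ and the equivalence of norms for affine functions. Poincaré's inequality on $V$ gives $\|\nabla\phi_h\|_V\le C\|\nabla w\|_V$.

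Testing (5.2) with $\phi_h$ and using $N_1(\Theta r)\le Chr$, we find
$$F(r)\le C_2\big(F(\Theta r)-F(r)+h^2r^2\big),\qquad\text{so}\qquad F(r)\le\frac{C_2}{1+C_2}F(\Theta r)+h^2r^2 .$$
Iteration yields an exponent $s>0$, independent of $h$, such that
$$F(r)\le C(r/r_*)^{2s}\big(F(r_*)+h^2r_*^2\big)\le C(r/r_*)^{2s}h^4\qquad(\rho\le r\le r_*).$$
Now sum $|m(r/2)-m(r)|\le CF(r)^{1/2}$ over the radii $2^{-k}r_*$, until a radius $r'\in[\rho,2\rho)$ is reached. This gives $|m(r')-m(r_*)|\le Ch^2$. Finally, $T_0\subset\bar B_{r'}$, and so
$$|w(x_0)-m(r')|\le C\rho^{-1}\|w-m(r')\|_{T_0}\le C\Phi(r')\le Ch^2.\qquad∎$$

In the next two propositions, $y$ is any one of the $y_i$ and $y^h$ is its approximation.

**Proposition 5.2.** *Under Hypothesis 3.1, for small $h$, all $x_0\in K$ and all $t>0$,*
$$|(y-y^h)(x_0)|\le C\Big(h^2+\int_h^1H(x_0,r)^2\,\frac{dr}r\Big), \tag{5.6}$$
$$\operatorname{meas}\{x\in K:|(y-y^h)(x)|>th^2\}\le C\exp(-ct). \tag{5.7}$$

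*Proof.* Put $\zeta=y-I_hy$, $w=y^h-I_hy$ and $R=R_0$. Then $\|w\|\le Ch^2$ by (3.2). Galerkin orthogonality gives (5.2) with
$$\Lambda(\phi)=(\mathbf a\nabla\zeta,\nabla\phi)+(a_0(y-y^h),\phi). \tag{5.8}$$
Since $D^2y$ is bounded on $B_{2R}$, we have $|\zeta|\le CH(r)^2$ and $|\nabla\zeta|\le CH(r)$ on $B_r$ for $r\le R$. For $z\in H_0^2(B_r)$, the first term of $\Lambda(z)$ equals $(\zeta,A_0z)$. Thus (3.2) and (5.1) give
$$N_1(r)\le Cr\big(H(r)+h^2\big),\qquad N_2(r)\le Cr\big(H(r)^2+h^2r\big).$$
Lemma 5.1 applies with $\mu(r)=C(H(r)^2+h^2r)$. Since $y-y^h=\zeta-w$, this proves (5.6).

For (5.7), apply the same argument on a compact neighbourhood $K'\subset\Omega$ of $K$. Cover $K$ by finitely many fixed squares $Q\subset K'$ of diameter at most $R$. Every subsquare of $Q$ has area comparable to that of its circumscribed disc. The first bound in (5.3) therefore gives $|w|_{\mathrm{BMO}(Q)}\le Ch^2$. The mean $w_Q$ is also $O(h^2)$. The John–Nirenberg inequality [15] states that
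$$\operatorname{meas}\{x\in Q:|w-w_Q|>t\,|w|_{\mathrm{BMO}(Q)}\}\le C\exp(-ct)\operatorname{meas}Q .$$
Together with $|\zeta|\le Ch^2$ on $K$, it yields (5.7). ∎

The next result is related to the expansions in [3]. It requires only local $C^{2,\gamma}$ regularity of $y$, and it covers variable coefficients and points on coarse edges.

**Proposition 5.3.** *Let $\mathcal T_h$ be the $n$-th uniform refinement of a coarse triangulation, and fix $x_0\in\Omega$. Let $g_h\in Y_h$ satisfy $(\mathbf a\nabla g_h,\nabla\phi_h)=\phi_h(x_0)$ for all $\phi_h\in Y_h$. Then, as $h\to0$,*
$$(y^h-y)(x_0)=n^{-2}\big(\mathcal D(x_0):D^2y(x_0)\big)\,g_h(x_0)+O(h^2),\qquad g_h(x_0)\ge c|\log h|. \tag{5.9}$$

*Proof.* Choose $R\le R_0$ so that $B_{2R}\setminus\{x_0\}$ contains no coarse vertex. Let $q$ be the quadratic Taylor polynomial of $y$ at $x_0$. Put $\zeta_q=q-I_hq$ and $\kappa=n^{-2}\mathcal D(x_0):D^2y(x_0)$. We claim that
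$$(\mathbf a(x_0)\nabla\zeta_q,\nabla\phi_h)=\kappa\,\phi_h(x_0)\qquad\forall\phi_h\in Y_h\cap H_0^1(B_R). \tag{5.10}$$

It suffices to check this identity for the hat functions of nodes $p\in B_R$. For a triangle $T$ with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$, put
$$d_i(T)=\int_T\mathbf a(x_0)\nabla\zeta_q\cdot\nabla\lambda_i\,dx .$$
Then $d_1+d_2+d_3=0$. Composing $q$ with a translation or a point reflection changes it only by an affine function. Hence the numbers $d_i$ are invariant under these motions of $T$, with the vertex labels carried along.

All small triangles in one coarse triangle are related by such motions. If $p$ is not a coarse vertex, the small triangles at $p$ within one coarse triangle meet $p$ with each label equally often. Each label occurs once if $p$ is on a coarse edge, and twice otherwise. Their contributions therefore cancel.

If $p=x_0$ is a coarse vertex, we may replace $q$ by $\frac12(x-p)^\top D^2y(p)(x-p)$. Integration by parts shows that the left-hand side of (5.10) equals
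$$-\mathbf a(p):D^2y(p)\int_\Omega\phi_p\,dx-\sum_{p'}q(p')\,(\mathbf a(p)\nabla\phi_{p'},\nabla\phi_p),$$
with the nodes and hat functions of $\mathcal T_h$. The patch of $p$ is the coarse patch scaled by $1/n$, so this expression is $\kappa$. This proves (5.10).

Next, $\|g_h\|\le C$. Indeed, let $z\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $A_0z=g_h$, and let $z_h$ be its Galerkin approximation. The present meshes are quasi-uniform, so
$$\|g_h\|^2=z_h(x_0)\le\|z\|_{L^\infty(\Omega)}+Ch^{-1}\|z_h-I_hz\|\le C\|g_h\| .$$

Consequently $w=y^h-I_hy-\kappa g_h$ satisfies $\|w\|\le Ch^2$. By (5.8) and (5.10), it satisfies (5.2) with
$$\Lambda(\phi)=(\mathbf a\nabla(\zeta-\zeta_q),\nabla\phi)+((\mathbf a-\mathbf a(x_0))\nabla\zeta_q,\nabla\phi)+(a_0(y-y^h),\phi).$$
On $B_r$, for $r\le R$, we have
$$|\zeta-\zeta_q|+h|\nabla(\zeta-\zeta_q)|\le Ch^2(r+h)^\gamma,\qquad|\zeta_q|+h|\nabla\zeta_q|\le Ch^2 .$$
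For $z\in H_0^2(B_r)$, the first two terms of $\Lambda(z)$ equal $(\zeta-\zeta_q,A_0z)+(\zeta_q,(A_0-L)z)$. Hence
$$N_1(r)\le Chr(r+h)^\gamma,\qquad N_2(r)\le Ch^2r(r+h)^\gamma .$$
Lemma 5.1 applies with $\mu(r)=Ch^2r^\gamma$ and gives $|w(x_0)|\le Ch^2$. This proves the expansion in (5.9).

For the lower bound, let $\phi_h$ interpolate $\log^+\big(R/(|x-x_0|+h)\big)$. Then $\phi_h(x_0)\ge\log(R/(2h))$ and $\|\nabla\phi_h\|^2\le C|\log h|$. The Cauchy–Schwarz inequality gives
$$\phi_h(x_0)^2\le g_h(x_0)\,(\mathbf a\nabla\phi_h,\nabla\phi_h),$$
and the bound follows. ∎

**Proof of Theorem 3.3.** By (3.2) and (5.6), Proposition 4.2(a) applies to $\tilde Z=Z^h$ for small $h$. It gives $\bar U^h\neq\emptyset$ and
$$d_H(\bar U,\bar U^h)\le C\Big(h^2+\max_{i,j}|(y_i-y_i^h)(x_j)|\Big). \tag{5.11}$$
Part (i) follows from (5.6), and part (ii) from (5.9).

For (iii), fix a compact $K\subset\Omega$ and apply (5.7) on the $k$-th mesh with $t=(2/c)\log k$. The exceptional sets have measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $x\in K$ satisfies
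$$|(y_i-y_i^{h_k})(x)|\le Ch_k^2\log k$$
for all $i$ and all sufficiently large $k$. The decay of $h_k$ gives $\log k\le C\log|\log h_k|$ for large $k$. We exhaust $\Omega$ by countably many compact sets and apply (5.11). ∎

## 6. Comments on problems without a Slater point

Without Hypothesis 2.2, a small error in $Z^h$ can make $(\mathbf P^h)$ infeasible. Proposition 4.2(b) removes this difficulty. Each estimate of Theorem 3.3 remains valid without that hypothesis if $b$ is replaced by $b+\tau\mathbf 1$ in $(\mathbf P^h)$, where $\tau$ is a sufficiently large fixed multiple of the right-hand side of the estimate.

The conditions on the meshes and the points can also be removed, by evaluating the discrete states differently. We use the extraction idea of Babuška and Miller [2], which needs no further finite element solves. Fix $\chi_j\in C_c^\infty(\Omega)$ equal to $1$ near $x_j$, and put
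$$G_j(x)=-\frac{\chi_j(x)}{2\pi\sqrt{\det\mathbf a(x_j)}}\log\big|\mathbf a(x_j)^{-1/2}(x-x_j)\big| .$$
Near $x_j$, this is the fundamental solution of the principal part of $A$ frozen at $x_j$. The field $(\mathbf a-\mathbf a(x_j))\nabla G_j$ is bounded, and its derivatives are $O(|x-x_j|^{-1})$. Therefore $AG_j=\delta_{x_j}+k_j$, where $k_j$ is an explicit function with compact support in $\Omega$ and $|k_j(x)|\le C|x-x_j|^{-1}$. Define
$$\hat Z^h_{ji}=\int_\Omega\big(e_iG_j-k_jy_i^h\big)\,dx .$$

**Theorem 6.1.** *Assume Hypotheses 2.1 and 3.1. Let $\hat U^h$ be the set of minimizers of $f^h$ over $\{u\in\mathcal U_{ad}:\hat Z^hu\le b+c_1h^2\mathbf 1\}$. If the fixed constant $c_1$ is sufficiently large, then for small $h$ the set $\hat U^h$ is nonempty and*
$$d_H(\bar U,\hat U^h)\le Ch^2,$$
*uniformly in $\alpha,\beta\in[0,\varrho]$. Under Hypothesis 2.2, the same holds with $c_1=0$.*

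*Proof.* Testing $AG_j=\delta_{x_j}+k_j$ with $y_i$ gives $y_i(x_j)=\int_\Omega(e_iG_j-k_jy_i)\,dx$. Integrating (5.7) with $K=\operatorname{supp}\chi_j$, we obtain
$$|Z_{ji}-\hat Z^h_{ji}|\le\|k_j\|_{L^{3/2}(K)}\|y_i-y_i^h\|_{L^3(K)}\le Ch^2 .$$
The matrix $\hat Z^h$ vanishes on $\mathcal N$. Hence Proposition 4.2 applies with $\varepsilon\le Ch^2$ and $\tau=c_1h^2$. ∎

## 7. Examples showing sharpness

All examples concern the unmodified problem $(\mathbf P^h)$, with $M=\ell=1$ and $\mathcal U_{ad}=[-2,2]$.

In the first two, $y_1(x_1)>0$, $y_d=0$ and $b=-y_1(x_1)$. Then $u^\circ=-3/2$ is a Slater point, and both costs increase strictly with $|u|$. For all $\alpha,\beta\ge0$ and small $h$, the solutions are $\bar u=-1$ and $\bar u^h=-y_1(x_1)/y_1^h(x_1)$. Hence
$$|\bar u-\bar u^h|\ge c\,|(y_1-y_1^h)(x_1)|. \tag{7.1}$$

**Example 1: the condition in Theorem 3.3(ii) is necessary.** Take any operator $A$ as in Section 2, any coarse mesh, and any point $x_1$ with $\mathcal D(x_1)\ne0$. Choose $y_1\in C_c^\infty(\Omega)$ with $y_1(x_1)=1$ and $D^2y_1(x_1)=\mathcal D(x_1)$, and put $e_1=Ay_1$. By (5.9) and (7.1), the uniform refinements satisfy
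$$|\bar u-\bar u^h|\ge ch^2|\log h| .$$

Such points exist. Cut a square of side $2s$ into eight triangles by its diagonals and midlines. For $A=-\Delta$, formula (3.3) gives $\mathcal D=s^2I-\frac43s^2I\ne0$ at the centre. This is a variant of Andreev's mesh [1], described in [16].

**Example 2: the double logarithm in Theorem 3.3(iii) is necessary.** Let $\Omega=(0,1)^2$, $A=-\Delta$ and $e_1=1$. Then $y_1$ is positive and smooth in $\Omega$. We construct quasi-uniform meshes with $h_k=\sqrt2\,2^{-k}$ such that
$$\limsup_{k\to\infty}\frac{|\bar u-\bar u^{h_k}|}{h_k^2\log|\log h_k|}>0\qquad\text{for almost every }x_1\in\Omega. \tag{7.2}$$

Put $s=2^{-k}$, and let $n=n_k$ be the largest power of two not exceeding $k^{1/4}$. Divide $\Omega$ into square blocks of side $2ns$. Cut each block into eight triangles as in Example 1, and take the $n$-th uniform refinement. The nodes form a square grid of width $s$. The stiffness matrix is the five-point operator
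$$\square v(p)=4v(p)-\sum_{|p'-p|=s}v(p').$$

Fix a closed dyadic square $Q\subset\Omega$, let $k$ be large, and consider a block in $Q$ with centre $p_0$. The node $p_0$ belongs to eight triangles, and every other node interior to the block belongs to six. At these nodes, $w=y_1^h-I_hy_1$ therefore satisfies
$$\square w(p)=\int_\Omega\phi_p\,dx-\square y_1(p)=\tfrac13s^2\delta_{pp_0}+O(s^4).$$

Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put
$$\varphi(x)=\chi\Big(\frac{|x-p_0|}{ns}\Big)\log\frac{ns}{\max\{|x-p_0|,s\}} .$$
Both $\varphi$ and $\square\varphi$ vanish at nodes that are not interior to the block. We have $|\square\varphi(p)|\le C$ for $|p-p_0|\le2s$. Since the logarithm is harmonic, Taylor's formula gives
$$|\square\varphi(p)|\le C\big(n^{-2}+s^4|p-p_0|^{-4}\big)$$
at the other $O(n^2)$ nodes of the block. Thus $\sum_p|\square\varphi(p)|\le C$. Summation by parts yields
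$$\big(\tfrac13s^2-Cn^2s^4\big)\log n\le\sum_p\varphi(p)\,\square w(p)=\sum_pw(p)\,\square\varphi(p)\le C\max_p|w(p)|,$$
where the maximum is over the nodes interior to the block. As $ns\to0$, one of these nodes has $|w(p)|\ge cs^2\log n$.

The first bound in (5.3) holds for this $w$, by the proof of Proposition 5.2. Apply it on $B_{2s}(p)$ and use an inverse inequality. It follows that $w$ varies by at most $Cs^2$ on the grid squares adjacent to $p$. So, for large $k$, every block in $Q$ contains a grid square on which
$$|y_1-y_1^{h_k}|\ge ch_k^2\log|\log h_k| .$$
Mark one such square in each block. It occupies the fraction $(2n_k)^{-2}$ of the block.

Now consider only the levels $k=i^2$. For large $i$, each grid square of one such level is a union of blocks of the next. Moreover, $(2n_{i^2})^{-2}\ge1/(4i)$. For any large $i_0$, the points of $Q$ that avoid the marked squares of all these levels with $i\ge i_0$ therefore have measure at most
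$$\prod_{i\ge i_0}\Big(1-\frac1{4i}\Big)=0 .$$
Almost every point of $Q$ thus lies in marked squares of infinitely many levels. Countably many squares $Q$ cover $\Omega$, so (7.1) gives (7.2).

**Example 3: the order $h^2$ cannot be improved.** Consider any shape-regular family with $O(h^{-2})$ triangles. Let $e_1=y_d=1$, and take $b$ so large that the state constraint is inactive. Put
$$P=(y_1,1)-\beta,\qquad W=\|y_1\|^2+\alpha,$$
and define $P^h$ and $W^h$ in the same way with $y_1^h$. Fix $\beta$ slightly smaller than $(y_1,1)>0$. For small $h$ we have $\bar u=P/W$ and $\bar u^h=P^h/W^h$, so
$$W^h(\bar u-\bar u^h)=(P-P^h)-\bar u\,(W-W^h). \tag{7.3}$$

Since $y_1$ is not affine, there is a closed disc $B\subset\Omega$ on which $D^2y_1$ does not vanish. By continuity of $D^2y_1$ and shape regularity, all sufficiently small triangles $T\subset B$ satisfy $\inf_{\xi\in\mathbb R^2}\|\nabla y_1-\xi\|_T^2\ge ch_T^4$. Galerkin orthogonality and the Cauchy–Schwarz inequality give
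$$P-P^h\ge c\|\nabla(y_1-y_1^h)\|^2\ge c\sum_{T\subset B}h_T^4\ge\frac c{\#\mathcal T_h}\Big(\sum_{T\subset B}h_T^2\Big)^2\ge ch^2 .$$
On the other hand, $|W-W^h|\le Ch^2$ by (3.2). These constants do not depend on $\beta$. If $\beta$ is close enough to $(y_1,1)$, then $\bar u$ is small, and (7.3) yields $|\bar u-\bar u^h|\ge ch^2$.
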